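# Bootstrap Confidence Regions in Every Norm and Every Dimension, with Applications to Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a fixed number of multiplier bootstrap replicates, even one, gives an asymptotically valid confidence ball in every norm and every dimension. For a mean of i.i.d. vectors, the only requirement is a Lindeberg condition on one-dimensional projections. The dimension is unrelated to the sample size, and the bootstrap need not be consistent. The reason is an extremal property: once the ratios of bootstrap deviations to estimation error are truncated at one half, the scalar Gaussian problem is least favorable. The truncation level cannot be raised, and only one multiplier law has this property. For averaged Riemannian stochastic approximation, we obtain online joint regions from a fixed number of paths on manifolds of growing dimension.

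## 1 Introduction

Averaged stochastic approximation can estimate a subspace, a covariance matrix or a direction while storing little more than the estimate. Chang, Hu, Jiang and Qiao (2026) attach confidence statements to such estimates by running $B$ randomly weighted copies of the algorithm. Any fixed $B$ gives them a Student interval for a scalar functional.

Joint inference is more expensive. In dimension $d$, their Hotelling region requires $B\ge d$, and hence as much storage as a covariance matrix. Their norm region requires $B\to\infty$. Both results keep $d$ fixed, although saving paths matters most when $d$ is large. This restriction cannot simply be dropped: in high dimension the bootstrap can underestimate the norm of the error by a factor of two, even for bounded data.

We show that valid regions survive this failure. For a sample mean $\bar Y_n$ with expectation $\theta$, we construct a radius $\hat r$ from the norms of $B$ bootstrap deviations such that

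$$
\lim_{n\to\infty}\ \inf\ \mathbb P\{\|\bar Y_n-\theta\|\le \hat r\}=1-\tau . \tag{1}
$$

The infimum runs over all dimensions, all seminorms, and all distributions obeying a given third-moment bound on scalar projections. The formula for $\hat r$ depends only on $B$ and $\tau$.

There are three main results.

1. **A universal comparison.** The truncated ratios of bootstrap deviations to estimation error asymptotically dominate their scalar Gaussian counterparts (Theorem 3.3). This proves (1).
2. **Its exact boundary.** For $t\ne2$, we determine exactly when $t$ times a bootstrap quantile is always a valid radius (Corollary 3.5 and Proposition 3.7). For example, $2.01$ times the $67.1\%$ quantile has limiting coverage at least $95\%$. No multiple below two of any fixed quantile is always valid.
3. **Online regions on manifolds.** For a safeguarded Riemannian iteration, geodesic balls from a fixed number of paths are valid when the total noise variance is $o(n)$, under dimension-free regularity conditions. Other norms are covered under an explicit rate condition (Theorem 3.9).

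### 1.1 Related work

Weighted online paths are due to Fang, Xu and Yang (2018). Calibration with few replicates comes from Lam (2022) and Lam and Wang (2026), and Lam and Liu (2023) treat scalar functionals in growing dimension. Paul and Kuchibhotla (2026) calibrate few replicates through order statistics, and Sheshukova et al. (2026) give rates for the online bootstrap. These results rest on closeness of the bootstrap and sampling laws. The Riemannian self-normalized regions of Chang, Hu and Liu (2026) assume fixed dimension.

For a fixed function class, the bootstrap central limit theorem is equivalent to the Donsker property (Giné and Zinn, 1990). For the maximum norm, consistency holds when a power of $\log d$ is $o(n)$ (Chernozhukov, Chetverikov and Kato, 2017). Deng (2020) weakens this growth condition by slightly inflating the quantile.

The closest work for general norms is that of Arlot, Blanchard and Roquain (2010), who give nonasymptotic regions for Gaussian or bounded symmetric data; see also Maillard and Saumard (2026) for concentration-based balls in Banach spaces. Arlot et al. note that, without symmetry, a factor of two is unavoidable in comparing expectations. Our guarantee is asymptotic, but it uses no symmetry, no known bound on the data and no additive correction, and it is exact for a scalar.

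Extremality of rank one is known for tails of Gaussian quadratic forms (Székely and Bakirov, 2003). Our Gaussian input is the S-inequality of Latała and Oleszkiewicz (1999). We also use the norming-functional argument from classical symmetrization and a change of measure in the style of Le Cam. The new step combines these tools when the sum has no Gaussian approximation.

Section 2 defines the regions, Section 3 states the guarantees, and Section 4 gives applications. Proofs are in the appendix.

## 2 Methodology

### 2.1 Weighted paths and intrinsic averages

Let $\mathcal M$ be a complete Riemannian manifold with geodesic distance $\operatorname{dist}$ and tangent norm $|\cdot|$. The observations $D_k$ are i.i.d., and the target $x_\star$ is a zero of $\mathbb E\Psi(x;D)$. Let $K$ be the closed ball of radius $r$ about the starting point $x_0$.

Path $b=0$ is the original algorithm and has $W_k^{(0)}=1$. Paths $b=1,\dots,B$ have independent weights, independent of the data, with

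$$
\mathbb P(W=0)=\mathbb P(W=2)=1/2 . \tag{2}
$$

Each path computes $v_k=-\eta_kW_k\Psi(x_{k-1};D_k)$ at its own state. It moves to $x_k=\operatorname{Exp}_{x_{k-1}}v_k$ if $|v_k|\le r$ and this point lies in $K$. Otherwise it returns to $x_0$. Its average is

$$
\bar x_1=x_1,\qquad \bar x_k=\operatorname{Exp}_{\bar x_{k-1}}\{k^{-1}\operatorname{Log}_{\bar x_{k-1}}x_k\}.
$$

### 2.2 Regions and implementation

Choose a discrepancy $\Delta(x,y)$ in advance. It is either $\operatorname{dist}(x,y)$ or $\|\phi(x)-\phi(y)\|$, where $\phi$ maps into a seminormed space. Put

$$
X_0=\Delta(\bar x_n^{(0)},x_\star),\qquad X_b=\Delta(\bar x_n^{(b)},\bar x_n^{(0)}),\quad b\ge1 .
$$

Only $X_1,\dots,X_B$ are observed. For $y\in[0,\infty)^{B+1}$, define the truncated ratios

$$
\varrho(y)=\big(\min\{y_b/y_0,\ 1/2\}\big)_{b=1}^B,
$$

with every entry equal to $1/2$ when $y_0=0$. Let $N_0,N_1,\dots$ be independent standard normal variables. Write $\mathsf N=(|N_0|,\dots,|N_B|)$ and $\Theta(p)=\mathbb P(|N_0|\le p)$.

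Fix $\tau\in(0,1/4]$, and let $c$ be the $\tau$-quantile of $\sum_b\varrho_b(\mathsf N)^2$. We report

$$
\{x\in K:\Delta(\bar x_n^{(0)},x)\le\hat r\},\qquad
\hat r=\sup\Big\{a>0:\sum_{b=1}^B\min\{X_b/a,\,1/2\}^2\ge c\Big\}, \tag{3}
$$

with $\sup\emptyset=0$. The computation needs $B$ distances and one scalar search.

If the Student quantile satisfies $t_{B,1-\tau/2}^2\ge4B$, truncation has no effect, and $\hat r=t_{B,1-\tau/2}(B^{-1}\sum_bX_b^2)^{1/2}$. At the $95\%$ level this covers $B=1$ and $B=2$.

## 3 Theoretical Results

### 3.1 Conditions

The space, seminorm and distribution below may all change with $n$. Let $E$ be a finite-dimensional real vector space with a seminorm $\|\cdot\|$. Let $T$ be the set of linear functionals satisfying $|f|\le\|\cdot\|$, so that $\|y\|=\max_{f\in T}f(y)$.

Let $Y_1,\dots,Y_n$ be i.i.d., centered and square integrable in $E$, and independent of the weights. Set $\epsilon_{k0}=1$ and $\epsilon_{kb}=W_k^{(b)}-1$ for $b\ge1$. Define

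$$
S_b=n^{-1/2}\sum_{k=1}^n\epsilon_{kb}Y_k,\qquad \sigma^2=\max_{f\in T}\mathbb Ef(Y)^2 .
$$

**Assumption 3.1 (Scalar Lindeberg condition).** There are positive numbers $s=s_n\ge\sigma$ such that $s/\|S_0\|=O_p(1)$ and, for every $\varepsilon>0$,

$$
\sup_{f\in T}\ s^{-2}\,\mathbb E\big[f(Y)^2\mathbf 1\{|f(Y)|>\varepsilon s\sqrt n\}\big]\to0 . \tag{4}
$$

The main choice is $s=\sigma>0$. Then (4) is the only requirement. Indeed, if $f$ attains $\sigma$, then $\|S_0\|/\sigma\ge|f(S_0)|/\sigma$, which converges in law to $|N_0|$. In particular, it suffices that

$$
\sup_{f\in T}\mathbb E|f(Y)|^3\le\Lambda\sigma^3 \tag{5}
$$

for a fixed $\Lambda\ge1$. No uniform bound on any moment of $\|Y\|$ is required.

**Assumption 3.2 (Linear representation).** The nonnegative variables $X_0,\dots,X_B$ satisfy $\sqrt nX_b=\|S_b\|+o_p(\|S_0\|)$ for each $b$.

### 3.2 The scalar problem is least favorable

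Call $\mathcal D\subset[0,1/2]^B$ a *lower set* if decreasing any coordinate of a point of $\mathcal D$, within the cube, leaves it in $\mathcal D$.

**Theorem 3.3 (Universal comparison).** Fix $B\ge1$, and suppose (2) and Assumptions 3.1 and 3.2 hold. For every closed lower set $\mathcal D$,

$$
\limsup_{n\to\infty}\mathbb P\{\varrho(X_0,\dots,X_B)\in\mathcal D\}\le\mathbb P\{\varrho(\mathsf N)\in\mathcal D\}.
$$

The proof splits each sum into finitely many Gaussian coordinates and a remainder whose scalar projections have small variance. The remainder can still have a large norm and be far from Gaussian. We show that its effect on the norm is asymptotically independent of the Gaussian coordinates, and that the bootstrap recovers at least half of this effect. The S-inequality then controls both parts together.

### 3.3 Inference with few or many paths

We say that the problem has *rank one* if $\|\cdot\|=|f(\cdot)|$ for a linear functional $f$ and Assumption 3.1 holds with $s=\sigma$.

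**Corollary 3.4 (Fixed replication).** Under the conditions of Theorem 3.3,

$$
\liminf_{n\to\infty}\mathbb P(X_0\le\hat r)\ge1-\tau,\qquad \hat r=O_p(X_0).
$$

In rank one, the coverage converges to $1-\tau$.

**Corollary 3.5 (Growing replication).** Suppose those conditions hold for every fixed $B$. Assume that $X_0$ is a function of the data and that $X_1,X_2,\dots$ are conditionally i.i.d. given the data. Fix $\beta\in(0,1)$, let $B_n\to\infty$, and let $\hat q_\beta$ be the $\lceil\beta B_n\rceil$-th smallest of $X_1,\dots,X_{B_n}$. For every $t>2$,

$$
\liminf_{n\to\infty}\mathbb P(X_0\le t\hat q_\beta)\ge\Theta\{t\,\Theta^{-1}(\beta)\}.
$$

In rank one, the coverage converges to the right side.

Thus three times the bootstrap median has limiting coverage above $95\%$ in every norm. The radius $2.01\,\hat q_{0.671}$ is also valid at this level, and it never exceeds $2.01$ times the usual radius $\hat q_{0.95}$.

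For one replicate, a larger critical value gives an explicit bound.

**Proposition 3.6 (Finite samples).** Assume (2), and suppose $\mathbb E|f(Y)|^3\le\Lambda\{\mathbb Ef(Y)^2\}^{3/2}$ for all $f\in T$. For all $n$ and $t>2$,

$$
\mathbb P\{\|S_0\|>t\|S_1\|\}\le\sqrt{\frac2{\pi e}}\,\log\frac t{t-2}+\frac{4\Lambda}{\sqrt n}.
$$

The first term is below $0.05$ at $t=21$. The asymptotically sharp critical value is $12.71$.

### 3.4 The failure boundary

**Proposition 3.7 (Sharpness).** Let $J$ be uniform on $\{1,\dots,d\}$, where $d/n\to\infty$. Take $Y=e_J-d^{-1}\mathbf 1\in\mathbb R^d$ with the $\ell_1$ norm. Then (5) holds. For any fixed multiplier law with mean and variance one,

$$
\|S_b\|/\|S_0\|\xrightarrow{p}\tfrac12\,\mathbb E|W-1|,\qquad b\ge1 .
$$

We have $\mathbb E|W-1|\le1$, with equality only for (2). Consequently:

- Theorem 3.3 is false for every larger truncation level and for every other such multiplier law.
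- For $t<2$, the radius $t\hat q_\beta$ has coverage tending to zero in this example. Under (2) and for $t\ne2$, this radius is therefore always valid at level $1-\tau$ **if and only if** $t>2$ and $\Theta\{t\Theta^{-1}(\beta)\}\ge1-\tau$.
- With exponential weights the limiting ratio is $1/e$. The untruncated $95\%$ Student ball then has coverage tending to zero for every $B\ge5$.

### 3.5 Riemannian iterations in growing dimension

Write $u(x)=\operatorname{Log}_{x_\star}x$, and express the oracle in these coordinates as $\psi(x;D)=du_x\Psi(x;D)$. Put $G(x)=\mathbb E\psi(x;D)$ and $\xi=\Psi(x_\star;D)$.

**Assumption 3.8 (Geometry and oracle).** The constants $r,L,\mu,\eta_0>0$, $\alpha\in(1/2,1)$ and $\omega\in(0,1]$ are fixed. The manifold, the oracle and a noise level $\nu\in[1,n]$ may depend on $n$.

1. We have $\operatorname{dist}(x_0,x_\star)\le r/3$. The ball $K$ is strongly convex, and $\operatorname{dist}(\cdot,x_\star)^2$ is convex on it. The injectivity radius at $x_\star$ exceeds $3r$. Every geodesic $g$ within distance $3r$ of $x_\star$ satisfies $|(u\circ g)''|\le L|g'|^2$.
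2. There is an operator $H$ of norm at most $L$ such that, for $x\in K$ and $u=u(x)$,
$$
\langle G(x),u\rangle\ge\mu|u|^2,\qquad |G(x)-Hu|\le L|u|^2,
$$
$$
\mathbb E|\Psi(x;D)|^2\le\nu,\qquad \mathbb E|\psi(x;D)-\xi|^2\le L\nu|u|^{2\omega}.
$$
3. The steps are $\eta_k=\eta_0\nu^{\alpha-1}k^{-\alpha}$.
4. If $\Delta$ is defined through $\phi$, there is a linear map $\dot\phi$ with $\|\dot\phi v\|\le L|v|$ and $\|\phi(x)-\phi(x_\star)-\dot\phi\,u(x)\|\le L|u(x)|^2$ on $K$. For geodesic distance, take $\dot\phi=I$ and $\|\cdot\|=|\cdot|$.

These conditions allow nonsmooth sample scores and a nonsymmetric $H$. They imply that $H^{-1}$ has norm at most $1/\mu$.

**Theorem 3.9 (Online regions).** Suppose Assumption 3.8 holds. Put $Y_k=-\dot\phi H^{-1}\xi_k$ and $\kappa=\min\{\alpha-\frac12,\frac{1-\alpha}2,\frac{\alpha\omega}2\}$. For any multiplier law with mean and variance one,

$$
\mathbb E\big|\sqrt nX_b-\|S_b\|\big|\le C\sqrt\nu\,(\nu/n)^\kappa,\qquad b\ge0, \tag{6}
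$$

where $C$ depends only on the fixed constants. Under (2), Corollaries 3.4 and 3.5 apply in each of the following cases.

(a) The discrepancy is geodesic distance, $\nu=o(n)$, $\mathbb E|\xi|^2\ge\nu/L$ and $\mathbb E|\xi|^4\le L\nu^2$.

(b) Assumption 3.1 holds and $\sqrt\nu(\nu/n)^\kappa=o_p(\|S_0\|)$.

In case (a) the error has order $\sqrt{\nu/n}$, so the growth condition asks only that this error vanish.

## 4 Applications

**Means and function classes.** For a sample mean, the error and the centered multiplier deviations satisfy

$$
\sqrt nX_0=\|S_0\|,\qquad \sqrt nX_b=\|S_b-\bar\epsilon_bS_0\|,\qquad \bar\epsilon_b=n^{-1}\sum_k\epsilon_{kb}.
$$

Assumption 3.2 holds because $\bar\epsilon_b\to0$ in probability. Applying Corollary 3.4 to a sequence of nearly worst cases under (5), and to a rank-one case, proves (1).

The same radius gives uniform bands over any countable class of centered functions with a finite envelope, uniformly integrable squares and $\sigma>0$. To see this, choose for each $n$ a finite subclass that approximates $\sigma$, and with probability $1-1/n$ all $B+1$ suprema, to within $1/n$. The class need not be Donsker.

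**Fixed dimension.** Under the assumptions of Chang, Hu, Jiang and Qiao (2026), and for differentiable $\phi$, the vector $\sqrt n(X_b)_b$ converges in law to the seminorms of i.i.d. centered Gaussian vectors. If these seminorms are not almost surely zero, Lemma A.1 with zero shifts and the portmanteau theorem show that (3) is valid. This covers their martingale innovations and general weights, for every $B\ge1$ and possibly singular covariance. It includes the largest principal angle between subspaces, whose sine is the operator norm of the difference of the projectors.

**Symmetric spaces.** Suppose sectional curvatures are bounded by $k_0$ in absolute value. In a symmetric space, the metric in normal coordinates is $J_u^2$, where

$$
J_u=\sum_{j\ge0}\frac{(-\mathsf R_u)^j}{(2j+1)!}.
$$

The Jacobi operator $\mathsf R_u$ is quadratic in $u$ and has norm at most $k_0|u|^2$. On $k_0|u|^2\le1$, the metric, its inverse and, by polarization, its derivative are thus bounded in terms of $k_0$ alone. The geodesic equation gives the second-derivative bound in Assumption 3.8(1).

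Spheres, Grassmannians and affine-invariant positive-definite matrices have curvature bounds, injectivity radii and convexity radii controlled uniformly in dimension. The geometric conditions therefore hold for them with universal $r$ and $L$.

**Spherical means.** Let data on $\mathbb S^d$ lie within $\pi/4$ of their intrinsic mean $x_\star$. Use $\Psi(x;D)=-\operatorname{Log}_xD$ and $r=0.1$, and start within $r/3$ of $x_\star$. The losses are uniformly strongly convex on $K$.

The maps $\operatorname{Exp}$ and $\operatorname{Log}$ are built from inner products and fixed smooth scalar functions, so their derivatives are bounded independently of $d$. Assumption 3.8 holds with $\omega=1$ and constant $\nu$. If $\mathbb E\operatorname{dist}(x_\star,D)^2$ is bounded below, the geodesic ball (3) is valid with no restriction on $d$.

Ordinary calibration can fail for this same algorithm. Put $x_\star$ at the north pole, take $d=\lceil n\log n\rceil$, and let $D=\operatorname{Exp}_{x_\star}\{(e_J-d^{-1}\mathbf 1)/2\}$. Let $\phi$ return the first $d$ coordinates, with norm $d^{-1/2}\|\cdot\|_1$.

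Permutation symmetry makes $H$ a scalar on $\mathbf 1^\perp$. By the proof of Proposition 3.7, $\|S_0\|$ has order $(\log n)^{-1/2}$, which dominates the right side of (6). Hence the radius $\hat q_{0.95}$ has coverage tending to zero, while (3) is valid by Theorem 3.9(b).

## 5 Concluding Remarks

Asymptotic normality of scalar projections is enough for joint bootstrap inference in any prescribed norm. The number of replicates need not grow with the dimension, and the radius has the order of the actual error.

The regions can be conservative outside rank one. Theorem 3.3 assumes i.i.d. observations and gives no rate, while Proposition 3.6 obtains a rate at a larger critical value. A dimension-free rate at the sharp critical value remains open.

## Appendix A. Proofs

### A.1 A Gaussian comparison

Let $\gamma$ be standard Gaussian measure on $\mathbb R^\ell$. We use two published results.

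- *Log-concavity* (Prékopa, 1973). For nonempty convex sets, $\gamma\{(C+C')/2\}\ge\gamma(C)^{1/2}\gamma(C')^{1/2}$.
- *The S-inequality* (Latała and Oleszkiewicz, 1999). If $C$ is closed, convex and symmetric, and $\gamma(C)\ge\Theta(p)$, then $\gamma(tC)\ge\Theta(tp)$ for all $t\ge1$.

Below, $G_0,\dots,G_B$ are independent with law $\gamma$ and independent of everything else. The case $\ell=0$ is allowed.

**Lemma A.1.** Let $A:\mathbb R^\ell\to E$ be linear, and suppose $u_b+v_b=w$ for $b=1,\dots,B$. Define

$$
M_0(z)=\|Az+w\|,\qquad M_b(z)=\max\{\|Az+u_b\|,\ \|Az-v_b\|,\ \|Az\|\}.
$$

There is a coupling under which $\varrho\{(M_b(G_b))_{b=0}^B\}\ge\varrho(\mathsf N)$ in every coordinate.

*Proof.* For $p>0$, let $g_b(p)=\min\{a\ge0:\gamma(M_b\le a)\ge\Theta(p)\}$. Then $(g_b(|N_b|))_b$ has the law of $(M_b(G_b))_b$.

Fix $b\ge1$ and $p>0$. Put $a=g_b(p)$ and $C=\{M_b\le a\}$, a convex set. The closure $C^s$ of $(C-C)/2$ is convex and symmetric. Log-concavity gives $\gamma(C^s)\ge\gamma(C)\ge\Theta(p)$.

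For $z,z'\in C$ and $t\ge2$,

$$
A\{t(z-z')/2\}+w=(Az+u_b)-(Az'-v_b)+(t/2-1)(Az-Az').
$$

The seminorm of this vector is at most $2a+(t-2)a=ta$. Thus $M_0\le ta$ on $tC^s$, and the S-inequality yields

$$
g_0(tp)\le t\,g_b(p),\qquad t\ge2 .
$$

Take $p=|N_b|$ and $t=\max\{|N_0|/|N_b|,2\}$. Monotonicity of $g_0$ gives $g_0(|N_0|)\le t\,g_b(|N_b|)$. Since $1/t=\varrho_b(\mathsf N)$, the claim follows. ∎

### A.2 Adding and deleting summands

Choose measurably $f_y\in T$ with $f_y(y)=\|y\|$. If $U$ and $V$ are independent, then

$$
\|U\|\le\|U+V\|+|f_U(V)|,\qquad \mathbb Ef_U(V)^2\le\sup_{f\in T}\mathbb Ef(V)^2 . \tag{7}
$$

The first inequality follows by applying $f_U$ to $U+V$, and the second by conditioning on $U$.

**Lemma A.2.** Let $\zeta_1,\dots,\zeta_n$ be i.i.d., with $\sup_T\mathbb Ef(\zeta)^2\le C$ and $\sup_T\sqrt n|\mathbb Ef(\zeta)|\to0$. Let $a$ be deterministic with $\|a\|\le C$. Put

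$$
U_I=a+n^{-1/2}\sum_{k\notin I}\zeta_k,\qquad U=U_\emptyset .
$$

If $J$ is an independent random set with $|J|=o_p(n)$, then $\|U_J\|=\|U\|+o_p(1+\|U\|)$.

*Proof.* Fix $j$ and put $\theta=j/n$. The average of $U_I$ over all sets of size $j$ is $(1-\theta)U+\theta a$. Therefore the average of $\|U\|-\|U_I\|$ is at most $\theta(\|U\|+C)$.

By (7), $\|U_I\|\le\|U\|+e_I$, where $e_I\ge0$ and $\mathbb Ee_I\le\sqrt{C\theta}+o(1)$. Hence

$$
\big|\|U\|-\|U_I\|\big|\le\|U\|-\|U_I\|+2e_I .
$$

Averaging over $I$ and using exchangeability gives, for each set of size $j$,

$$
\mathbb E\frac{\big|\|U\|-\|U_I\|\big|}{1+\|U\|}\le(1+C)\theta+2\sqrt{C\theta}+o(1).
$$

The $o(1)$ term is uniform in $j$. Now condition on $J$. ∎

### A.3 Independence of the Gaussian coordinates

Assume $\sigma\le1$ and fix $\ell$. Let $h=h_n:E\to\mathbb R^\ell$ be linear, with $\operatorname{Cov}h(Y)=I$ and

$$
\mathbb E\big[|h(Y)|^2\mathbf 1\{|h(Y)|>\varepsilon\sqrt n\}\big]\to0\quad\text{for every }\varepsilon>0. \tag{8}
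$$

Define $Az=\mathbb E[Y\langle h(Y),z\rangle]$ and $\zeta=Y-Ah(Y)$. Cauchy–Schwarz gives $\|Az\|\le|z|$. For $f\in T$, the variable $f(\zeta)$ is the residual of the $L^2$ projection of $f(Y)$ onto the coordinates of $h(Y)$. It is centered, is uncorrelated with $h(Y)$, and has variance at most one. Put

$$
Z_b=n^{-1/2}\sum_k\epsilon_{kb}h(Y_k),\qquad R_b=n^{-1/2}\sum_k\epsilon_{kb}\zeta_k,\qquad F_b(z)=\|Az+R_b\| .
$$

Then $\|S_b\|=F_b(Z_b)$.

**Lemma A.3.** Under (2), for every continuous real function $\Xi$ on $[0,\infty]^{B+1}$,

$$
\mathbb E\,\Xi\{(F_b(Z_b))_b\}-\mathbb E\,\Xi\{(F_b(G_b))_b\}\to0 .
$$

*Proof.* Consider the nonnegative 1-Lipschitz functions on $\mathbb R^\ell$, together with the constant $\infty$. Under pointwise convergence in $[0,\infty]$, they form a compact metrizable space on which evaluation is jointly continuous.

By the Lindeberg–Feller theorem, $Z=(Z_b)_b$ converges in law to a standard Gaussian vector. Every subsequence thus has a further subsequence along which $(F,Z)$ converges in law to some $(F^\infty,Z^\infty)$. It suffices to show that these two components are independent, because $(F,G)$ then has the same limit.

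*Step 1: a change of measure.* Let $P$ be the law of one observation together with its $B$ signs. Fix $\lambda=(\lambda_0,\dots,\lambda_B)$ and put

$$
q=\sum_{b=0}^B\epsilon_b\langle\lambda_b,h(Y)\rangle .
$$

Then $\mathbb Eq=0$ and $\mathbb Eq^2=|\lambda|^2$. Let $\tilde q$ be the centered version of $q\mathbf 1\{|q|\le\theta\sqrt n/2\}$. By (8), we may let $\theta=\theta_n>0$ tend to zero so slowly that $\mathbb E(\tilde q-q)^2\to0$.

Since $|\tilde q|\le\theta\sqrt n$, the measure $Q=(1+\tilde q/\sqrt n)P$ is a probability measure. Moreover,

$$
Q=(1-\theta)P+\theta Q',\qquad P=(1-\theta)Q+\theta P', \tag{9}
$$

where $Q'$ and $P'$ have $P$-densities $1+\tilde q/(\theta\sqrt n)$ and $1-(1-\theta)\tilde q/(\theta\sqrt n)$. Both densities lie in $[0,2]$.

Orthogonality gives $\mathbb E_P[f(\epsilon_b\zeta)q]=0$. Thus, uniformly over $f\in T$,

$$
\sqrt n\,\mathbb E_Qf(\epsilon_b\zeta)=\mathbb E_P[f(\epsilon_b\zeta)(\tilde q-q)]\to0 .
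$$

By (9), the corresponding means under $P'$ and $Q'$ are $o\{1/(\theta\sqrt n)\}$. Under all four laws, the second moments are at most two.

*Step 2: the change does not affect $F$.* Draw a sample from $P$. Include each index in a set $J$ independently with probability $\theta$, and replace the entries in $J$ by independent draws from $Q'$. The result is a sample from $Q$. Denote the two versions of $F$ by $F^P$ and $F^Q$.

Fix $b$ and $z$. Write $F_b^Q(z)=\|U_J+V\|$, where $U_J$ consists of $Az$ and the retained summands, and $V$ consists of the replacements. Given $J$, these vectors are independent. Since $|J|=O_p(n\theta)$,

$$
\sup_{f\in T}\mathbb E[f(V)^2\mid J]\le\frac{2|J|}n+\frac{|J|^2}n\,o\Big(\frac1{n\theta^2}\Big)=o_p(1).
$$

Inequality (7) and Lemma A.2 now give

$$
F_b^Q(z)\ge F_b^P(z)-o_p\{1+F_b^P(z)\}.
$$

Let $\pi(F)=\exp\{-\sum_iF_{b_i}(z_i)\}$, for any finite list of pairs $(b_i,z_i)$. The last display implies $\mathbb E_Q\pi(F)\le\mathbb E_P\pi(F)+o(1)$. The same argument with the second decomposition in (9) gives the reverse inequality.

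*Step 3: independence.* We have $n^{-1}\sum_k\tilde q_k^2\to|\lambda|^2$ in probability, because its variance is at most $\theta^2\mathbb E\tilde q^2$. The likelihood ratio therefore satisfies

$$
\prod_k(1+\tilde q_k/\sqrt n)=\exp\{\langle\lambda,Z\rangle-|\lambda|^2/2+o_p(1)\}.
$$

It is nonnegative, and both it and its limit have mean one, so it is uniformly integrable. Passing to the limit in Step 2 gives

$$
\mathbb E\big[\pi(F^\infty)e^{\langle\lambda,Z^\infty\rangle}\big]=\mathbb E\pi(F^\infty)\ \mathbb Ee^{\langle\lambda,Z^\infty\rangle}
$$

for all $\lambda$ and $\pi$. The functions $\pi$ include the constant one, are closed under products, and separate points. Uniqueness of Laplace transforms and the Stone–Weierstrass theorem prove independence. ∎

### A.4 Proof of Theorem 3.3

Assumption 3.2 implies $\varrho(X)-\varrho\{(\|S_b\|)_b\}\to0$ in probability. Since $\varrho$ is scale invariant, we may normalize $s=1$.

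If $\mathcal D$ is empty or contains $(1/2,\dots,1/2)$, there is nothing to prove. Otherwise let $\chi(y)=\{1-j\,\operatorname{dist}_\infty(y,\mathcal D)\}_+$, with $j$ so large that $\chi(1/2,\dots,1/2)=0$. This function is Lipschitz and nonincreasing in each coordinate. It decreases to $\mathbf 1_{\mathcal D}$ as $j\to\infty$. Writing $\chi_n=\chi[\varrho\{(\|S_b\|)_b\}]$, it suffices to prove

$$
\limsup_n\mathbb E\chi_n\le\mathbb E\chi\{\varrho(\mathsf N)\}. \tag{10}
$$

We work along a subsequence attaining the upper limit.

*Step 1: large norms.* Let $S_b^\pm=n^{-1/2}\sum_{k:\epsilon_{kb}=\pm1}Y_k$. Then $S_0=S_b^++S_b^-$ and $S_b=S_b^+-S_b^-$. Given the signs, the two parts are independent. Two applications of (7) give

$$
\|S_0\|\le2\|S_b\|+e_b,\qquad e_b\ge0,\quad \mathbb Ee_b\le2. \tag{11}
$$

On $\{\|S_0\|>M\}$, the $b$-th truncated ratio is therefore at least $1/2-e_b/(2M)$. Hence

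$$
\mathbb E[\chi_n\mathbf 1\{\|S_0\|>M\}]\le jB/M . \tag{12}
$$

If $\|S_0\|\to\infty$ in probability, this proves (10). Otherwise pass to a subsequence on which $\mathbb P(\|S_0\|\le M_*)\ge c_*$, for some $M_*,c_*>0$.

*Step 2: finitely many directions.* Fix $\delta\in(0,1)$. Successively choose $f_i\in T$ such that $f_i(Y)$ has $L^2$ distance greater than $\delta$ from the span of its predecessors. Stop when no choice remains, after $\ell_n$ steps.

Suppose $\ell_n\ge\ell$ infinitely often. By (4), along a further subsequence $(f_i(S_0))_{i\le\ell}$ converges to a Gaussian vector. Its successive conditional variances are at least $\delta^2$. The portmanteau theorem gives $c_*\le\Theta(M_*/\delta)^\ell$. Thus $\ell_n$ is bounded, and we may assume it is constant.

Apply Gram–Schmidt to obtain $h$. Its coefficients in terms of the $f_i$ are bounded by a function of $\ell$ and $\delta$, so (8) holds. In the notation of Section A.3, the stopping rule gives

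$$
\sup_{f\in T}\mathbb Ef(\zeta)^2\le\delta^2 .
$$

*Step 3: comparison.* Split $R_b=R_b^+-R_b^-$ as in Step 1, so that $R_0=R_b^++R_b^-$. Define $M_b$ as in Lemma A.1, with $u_b=R_b^+$ and $v_b=R_b^-$. Then $M_0=F_0$.

Condition on the signs and on $G_b$. Each of the vectors $AG_b+R_b^+$, $AG_b-R_b^-$ and $AG_b$ becomes $AG_b+R_b$ after adding an independent centered sum. The scalar projections of that sum have variance at most $\delta^2$. Three applications of (7) give

$$
M_b(G_b)\le F_b(G_b)+e_b',\qquad e_b'\ge0,\quad\mathbb Ee_b'\le3\delta . \tag{13}
$$

Let $w:[0,\infty]\to[0,1]$ be continuous, equal to one on $[1/M,M]$, and zero outside $[1/(2M),2M]$. Put $\Xi(y)=w(y_0)\chi\{\varrho(y)\}$. This extends continuously to $[0,\infty]^{B+1}$. It is nonincreasing and $2jM$-Lipschitz in each of $y_1,\dots,y_B$.

Apply Lemma A.3, then (13), and finally Lemma A.1 conditionally on the data and signs:

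$$
\begin{aligned}
\mathbb E\,\Xi\{(\|S_b\|)_b\}
&=\mathbb E\,\Xi\{(F_b(G_b))_b\}+o(1)\\
&\le\mathbb E\,\Xi\{(M_b(G_b))_b\}+6jMB\delta+o(1)\\
&\le\mathbb E\chi\{\varrho(\mathsf N)\}+6jMB\delta+o(1).
\end{aligned}
$$

Together with (12), this bounds the left side of (10) by

$$
\mathbb E\chi\{\varrho(\mathsf N)\}+6jMB\delta+jB/M+\limsup_n\mathbb P(\|S_0\|<1/M).
$$

Let $\delta\to0$ and then $M\to\infty$. The last term vanishes by Assumption 3.1. ∎

### A.5 Coverage and sharpness

*Proof of Corollary 3.4.* The law of $\sum_b\varrho_b(\mathsf N)^2$ has no atoms below $B/4$. Its mass there is at least $\mathbb P(|N_1|<|N_0|/2)>1/4$. Hence its distribution function is continuous at $c$ and equals $\tau$ there.

The event $X_0>\hat r$ is exactly $\sum_b\varrho_b(X)^2<c$. Apply Theorem 3.3 to $\mathcal D=\{y:\sum_by_b^2\le c\}$. In rank one, $\sqrt nX/\sigma$ converges in law to $\mathsf N$, which gives equality.

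The proof of (11) also gives $\|S_b\|\le2\|S_0\|+O_p(s)=O_p(\|S_0\|)$. Since $\hat r^2\le\sum_bX_b^2/c$, the bound on $\hat r$ follows. ∎

*Proof of Corollary 3.5.* Put $I_b=\mathbf 1\{tX_b<X_0\}$. Noncoverage is the event $B_n^{-1}\sum_{b\le B_n}I_b\ge\beta$. The indicators are conditionally i.i.d., so for $B\le B_n$ this average is within $B^{-1/2}$ in $L^2$ of the average of the first $B$.

Also $I_b\le\mathbf 1\{\varrho_b(X)\le1/t\}$. Apply Theorem 3.3 to the closed lower set on which at least $(\beta-\varepsilon)B$ coordinates are at most $1/t$. Since $t>2$, the upper limit of noncoverage is at most

$$
\mathbb P\Big\{B^{-1}\sum_{b\le B}\mathbf 1(t|N_b|\le|N_0|)\ge\beta-\varepsilon\Big\}+\frac1{B\varepsilon^2}.
$$

Let $B\to\infty$ and then $\varepsilon\to0$. The bound becomes $\mathbb P\{\Theta(|N_0|/t)\ge\beta\}$, as required. In rank one, the same approximation shows that the full average converges in law to $\Theta(|N_0|/t)$, which gives equality. ∎

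*Proof of Proposition 3.6.* Put $U=S_1^+$ and $V=S_1^-$. By symmetry, it suffices to bound the part of the event where $\|U\|\ge\|V\|$ and double the result. On that part, $2\|U\|>t\{\|U\|-f_U(V)\}$, so

$$
(1-2/t)\|U\|<f_U(V)\le\|U\| .
$$

Given $U$ and the signs, $f_U(V)$ is a sum of $n_-$ centered i.i.d. variables, where $n_-$ counts the negative signs. If this sum is almost surely zero, the event is impossible.

Otherwise apply the i.i.d. Berry–Esseen inequality, whose constant is below $1/2$ (Shevtsova, 2011), at both endpoints. The standard normal density is at most $(2\pi e)^{-1/2}/x$ at $x>0$. The conditional probability is therefore at most

$$
(2\pi e)^{-1/2}\log\{t/(t-2)\}+\Lambda/\sqrt{n_-}.
$$

Finally, $\mathbb E[n_-^{-1/2}\mathbf 1\{n_-\ge1\}]\le[\mathbb E\{2/(n_-+1)\}]^{1/2}\le2/\sqrt n$. ∎

*Proof of Proposition 3.7.* Here $T=[-1,1]^d$, so $|f(Y)|\le2$. A nearly balanced sign vector gives $\sigma^2\ge1-d^{-2}$. This proves (5).

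The vector $\sum_ke_{J_k}$ has mass $n$ on at most $n$ coordinates. On these coordinates, $(n/d)\mathbf 1$ has mass at most $n^2/d=o(n)$. Thus $\|S_0\|/\sqrt n\to2$.

Each label $J_k$ is repeated with probability at most $n/d$. Hence

$$
\Big\|\sum_k\epsilon_{kb}e_{J_k}\Big\|_1=\sum_k|\epsilon_{kb}|+o_p(n).
$$

Centering changes this by at most $|\sum_k\epsilon_{kb}|=o_p(n)$. So $\|S_b\|/\sqrt n\to\mathbb E|W-1|$ in probability. ∎

### A.6 Proof of Theorem 3.9

We adapt the summation-by-parts argument of Polyak and Juditsky (1992), as developed on manifolds by Tripuraneni et al. (2018) and Chang, Hu, Jiang and Qiao (2026), keeping every constant independent of dimension.

Fix one path. Write $u_k=u(x_k)$, $a_k=\nu\eta_k=\eta_0(\nu/k)^\alpha$ and $m=n/\nu$. Decreasing $\mu$ if necessary, assume $2\mu\eta_0\le1$. Polarization bounds $\nabla du$ by $L$, so

$$
|du_xv-\mathcal P_{x\to x_\star}v|\le L|u(x)||v|, \tag{14}
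$$

where $\mathcal P$ is parallel transport.

*Step 1: states and resets.* Let $y_k=u(\operatorname{Exp}_{x_{k-1}}v_k)$ if $|v_k|\le r$, and $y_k=u_k$ otherwise. Define $e_k$ and $z_k$ by

$$
y_k=u_{k-1}-\eta_kW_k\psi(x_{k-1};D_k)+e_k,\qquad u_k=y_k+z_k .
$$

Then $|e_k|\le C|v_k|^2$ and $|y_k-u_{k-1}|\le C|v_k|$. For short steps this follows from Taylor's formula, and for long steps from boundedness of $K$.

If $z_k\ne0$, a short step has left $K$, so $|y_k|\ge2r/3$ and $|u_k|\le r/3$. In all cases, therefore, $|u_k|^2+(r/3)|z_k|\le|y_k|^2$. Expanding $|y_k|^2$ and writing $p_k=\mathbb E|u_k|^2$ gives

$$
p_k+(r/3)\mathbb E|z_k|\le(1-2\mu\eta_k)p_{k-1}+C\eta_ka_k . \tag{15}
$$

Choose a fixed $C_1\ge1$ such that $2/k\le\mu\eta_k$ for $k>C_1\nu$. For these $k$, we have $a_{k-1}\le(1+\mu\eta_k)a_k$. For smaller $k$, $a_k$ is bounded below and $p_k$ is bounded above. Induction in (15) now gives $p_k+p_{k-1}\le Ca_k$ for all $k\ge1$.

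The increments of $1/\eta_k$ are at most $1/(k\eta_k)$. Both $p_{k-1}$ and $\mathbb E|u_{k-1}|$ are at most $C\sqrt{a_k}$. Summation by parts yields

$$
\mathbb E\Big|\sum_{k\le n}\frac{u_{k-1}-u_k}{\eta_k}\Big|+\Big|\sum_{k\le n}\frac{p_{k-1}-p_k}{\eta_k}\Big|
\le C\frac{\sqrt{a_n}}{\eta_n}+C\sum_{k\le n}\frac{\sqrt{a_k}}{k\eta_k}\le C\nu m^{\alpha/2}.
$$

Also $\sum_{k\le n}a_k\le C\nu m^{1-\alpha}$. Dividing (15) by $\eta_k$ and summing, and using $\mathbb E|e_k|\le C\eta_ka_k$, we obtain

$$
\sum_{k\le n}\eta_k^{-1}\mathbb E(|e_k|+|z_k|)\le C\nu(m^{\alpha/2}+m^{1-\alpha}).
$$

*Step 2: linearization.* The variables $\pi_k=W_k\{\psi(x_{k-1};D_k)-\xi_k\}-G(x_{k-1})$ are martingale differences with $\mathbb E|\pi_k|^2\le C\nu a_k^\omega$. Thus $\mathbb E|\sum_{k\le n}\pi_k|\le C\sqrt{n\nu}\,m^{-\alpha\omega/2}$. The recursion rearranges to

$$
Hu_{k-1}+W_k\xi_k=\frac{u_{k-1}-u_k+e_k+z_k}{\eta_k}-\{G(x_{k-1})-Hu_{k-1}\}-\pi_k .
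$$

The term in braces has expected norm at most $Ca_k$. Sum over $k$, shift the index at a bounded cost, and use $\sqrt{n\nu}=\nu\sqrt m$. This gives

$$
\mathbb E\Big|\sum_{k\le n}u_k+H^{-1}\sum_{k\le n}W_k\xi_k\Big|\le C\sqrt{n\nu}\,m^{-\kappa}. \tag{16}
$$

*Step 3: intrinsic averaging.* Put $\bar u_k=u(\bar x_k)$. Convexity gives $k|\bar u_k|^2\le\sum_{i\le k}|u_i|^2$, so $\mathbb E|\bar u_k|^2\le Ca_k$. The second-derivative bound along the averaging geodesic gives

$$
|k\bar u_k-(k-1)\bar u_{k-1}-u_k|\le L(|\bar u_{k-1}|^2+|u_k|^2).
$$

After summation, (16) holds with $n\bar u_n$ in place of $\sum_ku_k$.

For either discrepancy and all $x,y\in K$,

$$
\big|\Delta(x,y)-\|\dot\phi\{u(x)-u(y)\}\|\big|\le C(|u(x)|^2+|u(y)|^2).
$$

This follows from Assumption 3.8(4), or from (14) and Taylor's formula along the geodesic from $x$ to $y$. At the averages, $\sqrt n$ times the expected right side is at most $C\sqrt\nu\,m^{1/2-\alpha}$. The expansion of the original path proves (6) for $b=0$. Subtracting it from that of path $b$ proves the remaining cases.

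*Step 4: the two cases.* Case (b) is immediate from (6). In case (a), take $s=\sqrt\nu/\mu\ge\sigma$. The fourth-moment bound implies (4).

To check $s/|S_0|=O_p(1)$, consider any subsequence on which $\sigma/s$ converges. If the limit is positive, apply the scalar central limit theorem to a functional attaining $\sigma$. If it is zero, put $V=\operatorname{Cov}Y$ and observe that

$$
\mathbb E|S_0|^2=\operatorname{tr}V\ge\nu/L^3,\qquad
\operatorname{Var}|S_0|^2\le n^{-1}\mathbb E|Y|^4+2\sigma^2\operatorname{tr}V=o(\nu^2).
$$

In both situations $s/|S_0|$ is bounded in probability, so Assumption 3.1 holds. Since $\nu=o(n)$, (6) gives Assumption 3.2. ∎

## References

- Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38, 51–82.
- Chang, X., Hu, Q., Jiang, Y. and Qiao, N. (2026). Bootstrap inference for Riemannian optimization problems. arXiv preprint.
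- Chang, X., Hu, Q. and Liu, Y. (2026). Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.
- Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.* 19.
- Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18.
- Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.
- Lam, H. and Liu, Z. (2023). Bootstrap in high dimension with low computation. *ICML*.
- Lam, H. and Wang, Z. (2026). The cheap online bootstrap for stochastic gradient descent, as cited by Chang, Hu, Jiang and Qiao (2026).
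- Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1922–1938.
- Maillard, G. and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.
- Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, É., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2026). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. *AISTATS*.
- Shevtsova, I. (2011). On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.
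- Székely, G. and Bakirov, N. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126.
- Tripuraneni, N., Flammarion, N., Bach, F. and Jordan, M. (2018). Averaging stochastic gradient descent on Riemannian manifolds. *COLT*.
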